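# Worst-Case Type I Error of the Generalized Similarity U Test for Sequencing Data

Claude

*Autonomous unpublished manuscript*

**Summary.** The generalized similarity U test (GSU) and the sequence kernel association test (SKAT) take their p-values from a mixture of chi-square variables. We ask how large their type I error can be at level $\alpha$, over all genetic similarity matrices, and whether GSU is protected by its deletion of the diagonal. For a binary trait, or for several traits compared by a whitened cross product, the worst case is $\alpha^{\kappa+o(1)}$, where $\kappa$ is given by a variational formula involving one subject. For a binary trait with prevalence $p$, $\kappa=2p(1-p)/\{p^2+(1-p)^2\}$. Over arbitrary genetic similarities, deleting the diagonal leaves this exponent unchanged. For identity-by-state similarity on rare variants, it strictly increases the exponent whenever $p\ne1/2$, from about $2p$ to about $p\log(1/p)$ as $p\to0$. The main tool is a determinant inequality for quadratic forms whose constant is optimal for every input distribution.

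## 1. Introduction

Sequencing studies test many thousands of variant sets, so each test is run at a very small significance level. At the same time, most variants have only a few carriers, and increasing the sample size does not make their score statistics normal.

SKAT (Wu et al., 2011) refers a quadratic form in the phenotypes to a chi-square mixture. Wei and Lu (2015) introduced GSU, which allows a general phenotype similarity and omits the diagonal terms. They attributed its power advantage to this omission, and found its type I error well controlled at level 0.05. Mild inflation appeared in later simulations at smaller levels (Wei and Lu, 2017). For SKAT, severe inflation under case-control imbalance is well documented and has led to saddlepoint corrections (Zhao et al., 2020). These studies examine particular designs and do not determine the worst case.

The closest theory concerns the Hanson–Wright inequality. Hsu, Kakade and Zhang (2012) compare a positive semidefinite form with a Gaussian form whose variance is inflated to the sub-Gaussian proxy. Skórski (2026) obtains optimal constants for every symmetric matrix when the proxy equals the variance, a condition that excludes all skewed traits. Jeong et al. (2022) cover skewed traits, losing a factor of order $1/p$ in the binary case. Dai et al. (2026) give Bennett-type refinements for sparse inputs. The last two results have unspecified constants in the exponent, and so cannot identify the power of $\alpha$.

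We determine this power. Specifically, we prove: 1) a comparison inequality with the best constant for each phenotype distribution; 2) an exact exponent for the worst-case type I error, in closed form for binary traits; 3) a strict gain from deleting the diagonal in rare-variant designs, with its sharp asymptotic size; and 4) that the bounded similarities used to detect arbitrary associations always have an exponent below one, unless the trait is balanced and binary.

## 2. Worst-Case Type I Error

### 2.1 Weighted U statistic

Under the null hypothesis, the phenotypes $Y_1,\dots,Y_n$ are i.i.d. and independent of the genotypes, on which we condition. We assume that the centered phenotype similarity has the form
$$\tilde h(Y_i,Y_j)=\langle X_i,X_j\rangle .$$
Here $X_i$ is a function of $Y_i$ with values in a separable Hilbert space, with law $P$, mean zero and $0<E\|X\|^2<\infty$. Scale $\tilde h$ so that its nonzero eigenvalues are $1=\lambda_1\ge\lambda_2\ge\cdots$, and put $d=\sum_s\lambda_s=E\|X\|^2$.

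We call the similarity *flat* if all its nonzero eigenvalues equal 1. For a binary trait, every such similarity is flat, with $d=1$ and $X$ the standardized case indicator. The cross product of $L$ phenotypes, whitened by their covariance matrix, is flat with $d=L$.

For a nonzero symmetric matrix $A$ with eigenvalues $\eta_t$, define
$$W_A=\sum_{i,j}A_{ij}\langle X_i,X_j\rangle,\qquad Q_A=\sum_{t,s}\eta_t\lambda_s\chi^2_{ts},\qquad \pi_A=\bar F_A(W_A),$$
where the $\chi^2_{ts}$ are independent with one degree of freedom and $\bar F_A(x)=\Pr(Q_A\ge x)$.

Let $K$ be the genetic similarity matrix, $J=11^T/n$ and $\tilde K=(I-J)K(I-J)$. A subscript 0 denotes deletion of the diagonal. The choice $A=\tilde K_0$ gives the GSU p-value. For one trait with the cross product, $A=\tilde K$ gives the unadjusted SKAT p-value. We first treat the phenotype centering and eigenvalues as known, and turn to their estimation in Section 2.6.

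### 2.2 Classes of genetic similarity

For genotypes $g_{im}\in\{0,1,2\}$ we have $|g-g'|=g+g'-2\min(g,g')$. Hence, up to scale and terms removed by centering, the weighted identity-by-state (IBS) similarity is the allele-sharing matrix
$$N_{ij}=\sum_m w_m\min(g_{im},g_{jm}).\tag{1}$$
It is positive semidefinite and has nonnegative entries. When sharing is sparse, centering has a negligible effect on it (Section 2.6). We therefore consider four classes of nonzero symmetric matrices of arbitrary order.

| Class | Restriction | Setting |
|---|---|---|
| $\mathcal A$ | nonnegative diagonal | GSU or SKAT |
| $\mathcal A_0$ | zero diagonal | GSU, any genetic similarity |
| $\mathcal A_+$ | positive semidefinite, nonnegative entries | SKAT, rare variants |
| $\mathcal A_{0+}$ | zero diagonal, nonnegative entries | GSU, rare variants |

The worst-case size and the *tail exponent* of a class $\mathcal C$ are
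$$\operatorname{size}_{\mathcal C}(\alpha)=\sup_{A\in\mathcal C}\Pr(\pi_A\le\alpha),\qquad \tau(\mathcal C)=\lim_{\alpha\to0}\frac{\log \operatorname{size}_{\mathcal C}(\alpha)}{\log\alpha}.$$
An exponent below one means that the inflation factor grows as a power of $1/\alpha$.

### 2.3 The tail exponent

Write $A\prec I$ when $I-A$ is positive definite, and for such $A$ put
$$D(A)=-\tfrac12\log\det(I-A),\qquad \Lambda(A)=\log Ee^{Q_A/2}=\sum_sD(\lambda_sA).$$
The first step, proved in Appendix A, reduces the problem to the inequality
$$\log Ee^{cW_A/2}\le c\Lambda(A)\quad\text{for all }A\in\mathcal C\text{ with }A\prec I.\tag{2}$$

**Lemma 1.** *For each of the four classes, the values $c\ge0$ satisfying (2) form a closed interval. The limit $\tau(\mathcal C)$ exists and is its right endpoint. For every $c$ in the interval and all $0<\alpha<1$,*
$$\operatorname{size}_{\mathcal C}(\alpha)\le\{C\alpha\log(e/\alpha)\}^{c},$$
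*where $C$ is an absolute constant.*

Although (2) involves matrices of every order, for flat similarities on the first three classes its best constant can be computed from one subject. For a probability law $\nu$, let
$$m_\nu=E_\nu X,\qquad \sigma_\nu^2=E_\nu\|X-m_\nu\|^2/d.$$
Put $\psi(x)=x-1-\log x$ for $x>1$ and $\psi(x)=0$ for $0\le x\le1$. Define
$$\kappa=\inf_\nu\frac{2\,\mathrm{KL}(\nu\|P)}{\|m_\nu\|^2+d\,\psi(\sigma_\nu^2)},\tag{3}$$
where KL is relative entropy. The infimum is over laws with bounded support, finite relative entropy and positive denominator. The following inequality does not require flatness and is proved in Appendix B.

**Theorem 1.** *For every $A\in\mathcal A$ with $A\prec I$,*
$$Ee^{\kappa W_A/2}\le\det(I-A)^{-\kappa d/2}.\tag{4}$$
*For every $P$, the constant $\kappa$ cannot be increased, even if $A$ is restricted to $\mathcal A_0$ or to $\mathcal A_+$.*

For flat similarities $\Lambda=dD$, which leads to our main result. Its proof is completed in Appendix C.

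**Theorem 2.** *If the phenotype similarity is flat, then*
$$\tau(\mathcal A)=\tau(\mathcal A_0)=\tau(\mathcal A_+)=\kappa,$$
*and $\Pr(\pi_A\le\alpha)\le\{C\alpha\log(e/\alpha)\}^\kappa$ for every sample size, level and $A\in\mathcal A$. For a binary trait with prevalence $p$, $q=1-p$ and $\ell=|\log(p/q)|$,*
$$\kappa=\frac{2pq}{p^2+q^2}=\frac1{\cosh\ell}.$$

The least favorable SKAT designs consist of groups of carriers who share some variants and also carry singletons. The mechanism is simple for a binary trait. If $\gamma$ is its skewness, then $X^2=1+\gamma X$. The singleton terms thus repeat the score of the shared variants, whereas the mixture treats the two as asymptotically independent. Correspondingly, $1/\kappa=1+\gamma^2/2$.

### 2.4 The effect of deleting the diagonal

By Theorem 2, deleting the diagonal does not improve the exponent for arbitrary genetic similarities. The proof shows that negative off-diagonal entries can imitate a diagonal. Allele-sharing matrices have no such entries, and for them the answer changes, as we prove in Appendix D.

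**Theorem 3.** *For a binary trait with $p\neq1/2$, let $v=\ell/\sinh\ell$. Then*
$$\kappa<\max(v^2,v/2)\le\tau(\mathcal A_{0+})\le v.$$
*As $p\to0$, the lower bound is asymptotically attained by disjoint doubletons, and*
$$\tau(\mathcal A_{0+})\sim p\log(1/p),\qquad \tau(\mathcal A_+)\sim2p.$$

### 2.5 General phenotype similarity

Call $\tilde h$ *complete* if its eigenfunctions with nonzero eigenvalues span the mean-zero square-integrable functions of $Y$. Gaussian and Laplacian similarities are complete, as are all the strongly positive definite kernels of Wei and Lu (2017). The next result is proved in Appendix E.

**Theorem 4.** *If $\|X\|$ is bounded, then $\tau(\mathcal A_{0+})\ge\kappa/d>0$. If $\tilde h$ is also complete, then $\tau(\mathcal A_{0+})<1$ unless $Y$ takes two values with equal probabilities.*

In particular, the Euclidean-distance similarity on population normal scores of continuous traits has an exponent strictly between 0 and 1.

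### 2.6 Computation and implementation

In practice, GSU centers the phenotype similarity matrix $S$ empirically, as $\tilde S=(I-J)S(I-J)$. Its p-value $\hat\pi$ uses the eigenvalues of $\tilde K_0$ and $\tilde S_0$. Appendix F shows when this makes no difference in the limit.

**Proposition 1.** *Suppose $E\|X\|^4<\infty$. Consider a sequence of designs with $K_{ij}$ a positive multiple of $N_{ij}+a_i+a_j$, where $N$ is symmetric, $N_0\ne0$ and*
$$\|N_01\|^2+\sum_iN_{ii}^2=o\big(n\|N_0\|_F^2\big).\tag{5}$$
*Then $\hat\pi-\pi_{N_0}\to0$ in probability.*

For (1), the first term in (5) is negligible if each subject shares minor alleles with at most $o(n)$ others, by Cauchy–Schwarz. Ranking a binary trait only rescales $\tilde S$, so that case is covered too.

Conversely, every $A\in\mathcal A_{0+}$ is a limit of weighted-IBS designs satisfying (5). Give the pair $i<j$ exactly $\lfloor nA_{ij}\rfloor$ doubletons, and let the remaining subjects be non-carriers. Every $A\in\mathcal A_0$ arises from the positive semidefinite similarity $(A+\|A\|I)\oplus0$. In either class, the supremum of $\limsup_n\Pr(\hat\pi\le\alpha)$ over sequences satisfying (5) therefore lies between $\operatorname{size}_{\mathcal C}(\alpha/2)$ and $\operatorname{size}_{\mathcal C}(2\alpha)$. The implemented test thus has the same exponents.

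A condition such as (5) is necessary. If every subject carries one singleton and nothing else, we may take $K=I$. Then $\sum_{i\ne j}\tilde K_{ij}\tilde S_{ij}=\operatorname{tr}\tilde S/n\to d$, while its reference law tends to $d-\sum_s\lambda_s\chi_s^2$. Hence $\hat\pi\to0$ under the null hypothesis.

When $P$ is known, Theorem 1 and the Chernoff bound also give the p-value
$$\pi_A^*=\exp\Big[-\kappa\sup_{\theta\ge0:\ \theta A\prec I}\{\theta W_A/2-dD(\theta A)\}\Big].$$
It satisfies $\Pr(\pi_A^*\le\alpha)\le\alpha$ for every $n$ and every $A\in\mathcal A$, whether or not the similarity is flat.

## 3. Numerical illustration

Table 1 evaluates Theorems 2 and 3.

**Table 1.** *Tail exponents for a binary trait*

| Prevalence | SKAT, or GSU with arbitrary similarity | GSU on rare variants |
|---|---|---|
| 0.4 | 0.923 | 0.946 to 0.974 |
| 0.3 | 0.724 | 0.791 to 0.890 |
| 0.1 | 0.220 | 0.247 to 0.495 |
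| 0.01 | 0.0202 | 0.0464 to 0.0929 |
| 0.001 | 0.0020 | 0.0069 to 0.0139 |

Small designs already show the problem. Take $p=0.01$ and one doubleton. With probability $10^{-4}$ both carriers are cases, so $X_1X_2=99$. The reference variable is a product of independent standard normals, which is at most $\chi^2_2/2$. The p-value $\pi_A$ is then below $e^{-99}$.

## 4. Discussion

For flat similarities, a single number computed from the phenotype distribution governs the worst-case error of the chi-square mixture. Deleting the diagonal improves on it for allele sharing, and for rare diseases the exponent is multiplied by about $\frac12\log(1/p)$. It does not restore validity for any unbalanced binary trait.

These are worst-case results, in which the design may change with $\alpha$. A particular gene can behave much better, and $\pi^*_A$ will then be conservative. The results do not apply to moment-adjusted or saddlepoint-adjusted tests, and we have not treated estimated covariates or estimated ranks of continuous traits. The exact value of $\tau(\mathcal A_{0+})$ at fixed prevalence, and the exact exponents for non-flat similarities, remain open.

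## Appendix A: Proof of Lemma 1

The function $c^{-1}\log Ee^{cW_A/2}$ is nondecreasing, so the admissible $c$ form an interval. It is closed by Fatou's lemma.

*A density bound.* Let $T=\sum_ja_j(\chi_j^2-1)$ have variance one. Then $ET^4\le15$, and Hölder's inequality gives $ET_+=ET_-\ge1/(2\sqrt{15})>1/8$. By Cauchy–Schwarz, $\Pr(\pm T>1/16)\ge2^{-8}$. By Chebyshev's inequality, each of the intervals $\pm[1/16,32]$ has probability at least $2^{-9}$.

Gamma laws are self-decomposable, and this property is preserved by affine maps, convolution and weak limits. Every self-decomposable law is unimodal (Yamazato, 1978). The density of $T$ is therefore at least $2^{-14}$ on $[0,1/16]$. For an absolute constant $c_0>0$ and all $\sigma\ge0$, it follows that
$$E[e^{-\sigma T};T\ge0]\ge c_0/(1+\sigma).\tag{A.1}$$

*Upper bound on the size.* Let $R(x)=\sup\{\theta x/2-\Lambda(\theta A):\theta\ge0,\ \theta A\prec I\}$. We claim that
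$$\frac{e^{-R(x)}}{C\{1+R(x)\}}\le\bar F_A(x)\le e^{-R(x)}.\tag{A.2}$$
The right inequality is the Chernoff bound. If $x\le EQ_A$, then $R(x)=0$ and $\bar F_A(x)\ge2^{-8}$.

Let $x>EQ_A$. As $A\neq0$ has nonnegative trace, it has a positive eigenvalue. Hence some tilt $e^{\theta Q_A/2}$ gives $Q_A$ mean $x$. Let $\beta_j>-1$ enumerate the numbers $\theta\eta_t\lambda_s/(1-\theta\eta_t\lambda_s)$, and put $u_j=\beta_j-\log(1+\beta_j)$. Changing measure gives
$$R(x)=\tfrac12\sum_ju_j,\qquad \bar F_A(x)=e^{-R(x)}E[e^{-Z};Z\ge0],\qquad Z=\tfrac12\sum_j\beta_j(\chi_j^2-1).$$
Since $u_j\ge\min(\beta_j^2,|\beta_j|)/4$, we have $\beta_j^2\le4u_j+16u_j^2$. Thus $\operatorname{Var}Z\le4R(x)+32R(x)^2$, and (A.1) proves (A.2).

Let $x$ be the smallest solution of $\bar F_A(x)=\alpha$. By (A.2), $R(x)\le\log(1/\alpha)$ and $e^{-R(x)}\le C\alpha\log(e/\alpha)$. Applying (2) to the matrices $\theta A$ gives
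$$\Pr(\pi_A\le\alpha)=\Pr(W_A\ge x)\le e^{-cR(x)}\le\{C\alpha\log(e/\alpha)\}^c.$$

*Lower bound on the size.* Suppose (2) fails at $c$ and $A$. Then $V=W_A/2-\Lambda(A)$ satisfies $E[e^{cV};|V|\le M]>1$ for some $M$. Let $\mu$ be the law of $V$ tilted by $e^{cV}1\{|V|\le M\}$, and let $H$ be its relative entropy with respect to the law of $V$. Then $cE_\mu V>H$, so we can choose $a$ with $H/c<a<E_\mu V$.

For independent copies of $V$, a change of measure and the law of large numbers give
$$\Pr(V_1+\dots+V_k\ge ka)\ge e^{-k\{H+o(1)\}}.$$
The direct sum of $k$ copies of $A$ belongs to $\mathcal C$. By Markov's inequality, its p-value is at most $\exp(-\sum_jV_j)$. Taking $k=\lceil a^{-1}\log(1/\alpha)\rceil$ gives $\operatorname{size}_{\mathcal C}(\alpha)\ge\alpha^{H/a+o(1)}\ge\alpha^c$ for small $\alpha$. The two bounds prove the lemma. ∎

## Appendix B: Proof of Theorem 1

The proof combines the Gibbs variational formula with coordinatewise integration, as in the tensorization of transport inequalities (Talagrand, 1996). The determinant enters through a triangular factorization. We use the identity
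$$\psi(x)=\max_{0<b\le1}\{(1-b)x+\log b\}.\tag{B.1}$$

*One subject.* Fix $b\in(0,1]$ and a vector $z$, and let $f(x)=\frac\kappa2(\|x\|^2-b\|x-z\|^2)$. For $\nu$ with bounded support and finite relative entropy, (B.1) and (3) give
$$E_\nu f=\tfrac\kappa2\{\|m_\nu\|^2+(1-b)d\sigma_\nu^2-b\|m_\nu-z\|^2\}\le\mathrm{KL}(\nu\|P)-\tfrac{\kappa d}2\log b.$$
Take $d\nu\propto e^f1\{\|x\|\le M\}\,dP$. Then $E_\nu f-\mathrm{KL}(\nu\|P)=\log E[e^{f(X)};\|X\|\le M]$. Letting $M\to\infty$,
$$E\exp\{\tfrac\kappa2(\|X\|^2-b\|X-z\|^2)\}\le b^{-\kappa d/2}.\tag{B.2}$$

*All subjects.* Put $B=I-A$. Complete the square successively in $x_n,\dots,x_1$ to obtain
$$\sum_{i,j}B_{ij}\langle x_i,x_j\rangle=\sum_ib_i\|x_i-z_i\|^2,$$
where $z_i$ is a linear combination of $x_1,\dots,x_{i-1}$ and $\prod_ib_i=\det B$. Schur complementation does not increase diagonal entries, so $0<b_i\le B_{ii}\le1$. Therefore
$$W_A=\sum_i(\|X_i\|^2-b_i\|X_i-z_i\|^2).$$
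Integrating $X_n,\dots,X_1$ in that order and applying (B.2) at each step proves (4).

*Optimality.* Suppose (4) holds with a constant $c>0$ on $\mathcal A_+$ or on $\mathcal A_0$. Fix $\nu$ as in (3) and $0<\beta<b\le1$. For even $k$, let $u_i=(-1)^i$ and define the $k\times k$ matrices
$$A'=(1-b)I+\frac\beta k11^T,\qquad A''=A'-\delta uu^T,\qquad\delta=1-b+\beta/k<1.$$
Then $A'\in\mathcal A_+$ and $A''\in\mathcal A_0$. The eigenvalues of $I-A'$ are $b-\beta$ and $b$, the latter repeated $k-1$ times. In $I-A''$, one $b$ becomes $b+\delta k$. Both matrices thus satisfy $A\prec I$ and $D(A)\le-\frac k2\log b+O(1)$.

Put $w=(1-b)(\|m_\nu\|^2+d\sigma_\nu^2)+\beta\|m_\nu\|^2$. For $\varepsilon>0$, consider the event
$$W_{A'}\ge k(w-\varepsilon),\qquad \sum_i\log\frac{d\nu}{dP}(X_i)\le k\{\mathrm{KL}(\nu\|P)+\varepsilon\},\qquad\Big\|\sum_iu_iX_i\Big\|^2<\varepsilon k.$$
Under $\nu^{\otimes k}$, the first two conditions have probability tending to one. The third has probability bounded away from zero for large $k$. This follows from the central limit theorem, because a centered Gaussian law gives positive mass to every ball around zero.

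On this event, $W_{A'}\ge W_{A''}\ge k(w-2\varepsilon)$. Changing measure gives, for either matrix,
$$k^{-1}\log Ee^{cW_A/2}\ge\tfrac c2(w-2\varepsilon)-\mathrm{KL}(\nu\|P)-\varepsilon-o(1).$$
Let $k\to\infty$, then $\varepsilon\downarrow0$ and $\beta\uparrow b$. We obtain
$$c\big[\|m_\nu\|^2+d\{(1-b)\sigma_\nu^2+\log b\}\big]\le2\,\mathrm{KL}(\nu\|P).$$
Maximizing over $b$ by (B.1) shows that $c\le\kappa$. ∎

## Appendix C: Proof of Theorem 2

The statements for flat similarities follow from Lemma 1 and Theorem 1. It remains to evaluate (3) for a binary trait, where we may assume $p\le1/2$.

Let $\nu$ have prevalence $r$, and put $w=r(1-r)$ and $w_0=pq$. Then $m_\nu^2=(r-p)^2/w_0$, $\sigma_\nu^2=w/w_0$ and $2\cosh\ell=(1-2w_0)/w_0$. Define
$$H(r)=2\cosh\ell\cdot\mathrm{KL}(\nu\|P)-\frac{(r-p)^2}{w_0}-\psi(w/w_0).$$
This function is continuous on $[0,1]$ and continuously differentiable on $(0,1)$, with $H(p)=H'(p)=0$. The second derivative of the relative entropy is $1/w$, and $(r-p)^2+w$ is affine in $r$. Hence
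$$H''(r)=\begin{cases}\dfrac{1-2w_0-2w}{w_0w},&w<w_0,\\[2mm]\dfrac1w\Big(\dfrac1{w_0}-\dfrac1w\Big),&w>w_0.\end{cases}$$
Both expressions are nonnegative, because $w,w_0\le1/4$. Thus $H\ge0$ and $\kappa\ge1/\cosh\ell$.

As $r\downarrow p$, we have $H''(r)\to0$, by the second expression if $p<1/2$ and by the first if $p=1/2$. So $H(r)=o\{(r-p)^2\}$, and the ratio in (3) tends to $1/\cosh\ell$. ∎

## Appendix D: Proof of Theorem 3

Assume $p<1/2$ and put $\omega=p/q=e^{-\ell}$, so that $X=\omega^{-1/2}$ with probability $p$. We use the inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013). For a standardized binary variable with absolute log-odds $\ell$, it states that
$$Ee^{tX}\le\exp\{t^2\sinh\ell/(2\ell)\},\qquad t\in\mathbb R.\tag{D.1}$$

Let $A\in\mathcal A_{0+}$ with $A\prec I$. Since $W_A$ is affine in each $X_i$, replacing the $X_i$ one at a time by independent variables with larger moment generating functions can only increase $Ee^{cW_A/2}$. By Perron–Frobenius, $\|A\|<1$. Hence, for $0\le\rho\le1$,
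$$D(\rho A)=\sum_{j\ge2}\frac{\rho^j\operatorname{tr}A^j}{2j}\le\rho^2D(A),\tag{D.2}$$
and all terms of the series are nonnegative.

*The bound $v^2$.* By (D.1), we can replace $X$ by an $N(0,1/v)$ variable. This gives $\log Ee^{v^2W_A/2}\le D(vA)\le v^2D(A)$, and Lemma 1 applies.

*The bound $v/2$.* If $\ell\le2$, then $v>1/2$ and the previous bound suffices. Let $\ell\ge2$ and set
$$c=\frac v2=\frac{\omega\ell}{1-\omega^2},\qquad\rho=\frac\ell{\ell+1},\qquad u=e^{-(\ell+1)/2}\ge\omega,\qquad\delta=\frac{p(1+u)}u\le1.$$
We compare $X$ with a Gaussian multiplied by a Bernoulli variable, a device also used by Jeong et al. (2022).

Let $X'$ be a standardized binary variable with odds $u$, and let $\epsilon$ be an independent Bernoulli($\delta$) variable. Then $\xi=\epsilon(u/\omega)^{1/2}X'$ has mean zero. Its only positive value is $\omega^{-1/2}$, taken with probability $p$. Thus $E[\xi\mid1\{\xi>0\}]$ has the law of $X$. By Jensen's inequality and (D.1),
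$$Ee^{tX}\le Ee^{t\xi}\le E\exp\Big\{\frac{\epsilon t^2(1-u^2)}{2\omega(\ell+1)}\Big\}\le E\exp\Big(\frac{\epsilon t^2\rho}{2c}\Big).$$
Replace each $X_i$ by $\epsilon_i$ times an $N(0,\rho/c)$ variable and integrate out the Gaussians. This gives
$$Ee^{cW_A/2}\le Ee^{f(T)},\qquad f(T)=D(\rho A_T),$$
where $A_T$ is the principal submatrix on $T=\{i:\epsilon_i=1\}$.

Expand the traces in (D.2) over closed walks. Then $f(T)=\sum_{U\subseteq T}w_U$, where $w_U\ge0$ is the total weight of the walks with vertex set $U$. We have $w_U=0$ for $|U|<2$, and $\sum_Uw_U\le\rho^2D(A)$.

For $|x|\le1$, we have $(1-\rho x)^{-1}\le(1+\rho x)/(1-\rho^2)$. Together with Cramer's rule and $A_{ii}=0$, this gives, for $i\in T$,
$$0\le f(T)-f(T\setminus\{i\})=\tfrac12\log[(I-\rho A_T)^{-1}]_{ii}\le\Delta:=-\tfrac12\log(1-\rho^2).$$
Under the law tilted by $e^{\theta f}$, the conditional probability that $\epsilon_i=1$, given the other coordinates, is therefore at most $\delta e^{\theta\Delta}$. Any set with two or more elements is contained in $T$ with probability at most $\delta^2e^{2\theta\Delta}$. Hence
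$$\log Ee^{f}=\int_0^1E_\theta f\,d\theta\le\delta^2\rho^2D(A)\int_0^1e^{2\theta\Delta}d\theta=\frac{\delta^2\rho^4}{2\Delta(1-\rho^2)}D(A).\tag{D.3}$$

It remains to show that the last coefficient is at most $c$. Since $\omega=eu^2$,
$$\frac{\delta^2}c=\frac e\ell(1+u)^2\frac{1-\omega}{1+\omega}\le\frac{e^{1+2u-2eu^2}}\ell\le\frac{e^{1+1/(2e)}}\ell<3.27\,\frac{1-\rho}\rho.$$
The coefficient in (D.3) is thus at most $3.27c\rho^3/\{2\Delta(1+\rho)\}$. Moreover,
$$\frac{2\Delta(1+\rho)}{\rho^3}\ge g(\rho):=\Big(1+\frac1\rho\Big)\Big(1+\frac{\rho^2}2+\frac{\rho^4}3+\frac{\rho^6}4\Big).$$
The function $g$ is convex, with $g(2/3)>3.275$ and $g'(2/3)>0.2$. Since $\rho\ge2/3$, inequality (2) holds with $c=v/2$.

*Comparison with $\kappa$.* For $\ell\ge2$, we have $v/2\ge1/\sinh\ell>\kappa$. For $0<\ell\le2$, use
$$\frac{\ell^2\cosh\ell-\sinh^2\ell}{\ell^4}=\sum_{j\ge2}\frac{2j(2j-1)-2^{2j-1}}{(2j)!}\ell^{2j-4}.$$
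All coefficients after the first are negative, and the value at $\ell=2$ is positive. So the function is positive on $(0,2]$, which means $v^2>\kappa$.

*The upper bound.* Let $c$ satisfy (2), and take $A=\beta(11^T-I)/k$ of order $k$, with $0<\beta<1$. Then $D(A)$ is bounded in $k$. Jensen's inequality under $\nu^{\otimes k}$ gives
$$\log Ee^{cW_A/2}\ge\tfrac12c\beta(k-1)m_\nu^2-k\,\mathrm{KL}(\nu\|P).$$
Choose $\nu$ with prevalence $q$, so that $m_\nu^2=(q-p)^2/(pq)$ and $\mathrm{KL}(\nu\|P)=(q-p)\ell$. Letting $k\to\infty$ and $\beta\uparrow1$ gives $c\le2pq\ell/(q-p)=v$.

*The limit $p\to0$.* Fix $0<a<1$ and take the $2\times2$ matrix with zero diagonal and off-diagonal entry $a$. Put $c=\tau(\mathcal A_{0+})$ and $y=ca/\omega$. Since $EX_1X_2=0$ and $e^x-1-x\ge0$, inequality (2) gives
$$1+p^2(e^y-1-y)\le Ee^{caX_1X_2}\le(1-a^2)^{-c/2}=1+O(p\ell),$$
where we used $c\le v\sim2p\ell$. Thus $y\le\ell+\log\ell+O(1)$, and $c\le\{1+o(1)\}p\ell/a$. Letting $a\uparrow1$ matches the lower bound $v/2\sim p\ell$. The direct sums of this matrix used in Appendix A are designs of disjoint doubletons. ∎

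## Appendix E: Proof of Theorem 4

Suppose $\|X\|\le M$. Pinsker's inequality and the bound $\psi(x)\le(x-1)_+^2/2$ give
$$\|m_\nu\|^2\le2M^2\,\mathrm{KL}(\nu\|P),\qquad d\,\psi(\sigma^2_\nu)\le\frac{(E_\nu\|X\|^2-d)^2}{2d}\le\frac{M^4}{4d}\mathrm{KL}(\nu\|P).$$
Hence $\kappa>0$. For $A\in\mathcal A_{0+}$ with $A\prec I$, apply (4) to $A/d$ and use (D.2):
$$\log Ee^{(\kappa/d)W_A/2}\le\kappa dD(A/d)\le(\kappa/d)D(A)\le(\kappa/d)\Lambda(A).$$
Lemma 1 now gives the first assertion.

Suppose that $\tau(\mathcal A_{0+})\ge1$, so that (2) holds with $c=1$. For the $2\times2$ matrix with off-diagonal entry $a\downarrow0$,
$$\log Ee^{W_A/2}=\frac{a^2}2\sum_s\lambda_s^2+\frac{a^3}6E\langle X_1,X_2\rangle^3+O(a^4),\qquad\Lambda(A)=\frac{a^2}2\sum_s\lambda_s^2+O(a^4).$$
In terms of the orthonormal eigenfunctions $\phi_s$, which are bounded, it follows that
$$0\ge E\langle X_1,X_2\rangle^3=\sum_{r,s,t}\lambda_r\lambda_s\lambda_t\{E\phi_r(Y)\phi_s(Y)\phi_t(Y)\}^2.$$
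Every third moment therefore vanishes. By completeness, each product $\phi_s\phi_t$ is almost surely constant, equal to 1 if $s=t$ and to 0 otherwise. This is impossible if there are two or more eigenfunctions. The mean-zero functions of $Y$ thus form a line spanned by a $\pm1$-valued function, so $Y$ is binary and balanced. ∎

## Appendix F: Proof of Proposition 1

Scale so that $\|N_0\|_F=1$ and $\tilde K=(I-J)N(I-J)$. By (5), $\|\tilde K-N\|_F\le3\|N1\|/\sqrt n\to0$. Put $A=\tilde K_0$ and $r=A1$. Then $\|A-N_0\|_F\to0$ and $\|r\|=o(\sqrt n)$.

Since $\tilde S_{ij}=\langle X_i-\bar X,X_j-\bar X\rangle$,
$$\sum_{i,j}A_{ij}\tilde S_{ij}=W_A-2\Big\langle\bar X,\sum_ir_iX_i\Big\rangle+\|\bar X\|^2\sum_ir_i=W_A+O_p(\|r\|/\sqrt n).$$
Also $E(W_A-W_{N_0})^2=2\|A-N_0\|_F^2\sum_s\lambda_s^2\to0$. The same identity couples $Q_A$ and $Q_{N_0}$, when both are realized as forms in the same Gaussian vectors. The factor $n/(n-1)$ in the normalization of GSU is immaterial.

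The nonzero eigenvalues of $\tilde S/n$ are those of the sample covariance operator, which converges in Hilbert–Schmidt norm. Deleting the diagonal changes $\tilde S/n$ by $O_p(n^{-1/2})$ in that norm. The eigenvalues of two self-adjoint Hilbert–Schmidt operators, padded with zeros, can be matched within their Hilbert–Schmidt distance in $\ell^2$ (Bhatia and Elsner, 1994). The eigenvalues $\hat\lambda_s$ of $\tilde S_0/n$ therefore satisfy $\sum_s(\hat\lambda_s-\lambda_s)^2=o_p(1)$.

Conditionally on the data, the estimated mixture $\sum_{t,s}\eta_t\hat\lambda_s(\chi^2_{ts}-1)$ can thus be coupled with $Q_{N_0}$ at $L^2$ distance $o_p(1)$. Finally, a Gaussian polynomial $Q$ of degree two and variance $\sigma^2$ satisfies $\sup_x\Pr(|Q-x|\le\varepsilon\sigma)\le C\sqrt\varepsilon$ (Carbery and Wright, 2001). Since $\operatorname{Var}Q_{N_0}\ge2$, the functions $\bar F_{N_0}$ are uniformly equicontinuous. The approximations of the statistic and of its reference law then give $\hat\pi-\pi_{N_0}\to0$ in probability. ∎
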